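# The Optimal D.C. Bound Decays Exponentially in an Inexact Clique Cover Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the optimal difference-of-convex (D.C.) bound for the stability number with the clique cover number. Among graphs whose clique cover number equals $k$ and exceeds the stability number, the supremum of the D.C. bound is $\Theta(2^{-2k/3})$. Complements of shift graphs attain this order.

## 1 Introduction

Let $G$ be a finite simple graph on $n\ge1$ vertices with adjacency matrix $A$. Motzkin and Straus [15] expressed its stability number through a standard quadratic program:
$$
\frac1{\alpha(G)}=\min_{x\in\Delta}x^T(I+A)x,\qquad \Delta=\{x\ge0:\ e^Tx=1\}.
$$
Bomze [5] bounded such programs from below by writing the objective as a difference of convex forms. The best bound of this kind is
$$
v_{\rm DC}(G)=\sup\Big\{\min_{x\in\Delta}x^TSx-\max_iT_{ii}:\ I+A=S-T,\ \ S,T\succeq0\Big\}.\tag{1}
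$$

**Some notation.** We write $e$ for the all-ones vector, $E=ee^T$, $\bullet$ for the trace inner product, and $|\cdot|$ for the Euclidean norm. The clique, chromatic and fractional chromatic numbers are $\omega$, $\chi$ and $\chi_f$. The clique cover number is $\bar\chi(G)=\chi(\bar G)$, and $\bar\chi_f(G)=\chi_f(\bar G)$. Two vertices are *twins* if they have the same open neighborhood. The Schur multiplier norm $\gamma_2(B)$ of a matrix $B$ is the least $\gamma$ for which $B_{ij}=\langle p_i,q_j\rangle$ with $|p_i|^2,|q_j|^2\le\gamma$.

Anstreicher and Burer [2] proved that
$$
v_{\rm DC}(G)=\min\{(I+A)\bullet X:\ E\bullet X=1,\ Xe\ge0,\ 0\preceq X\preceq\operatorname{Diag}(Xe)\},\tag{2}
$$
and that $v_{\rm DC}(G)\le1/\vartheta'(G)$, where $\vartheta'$ is Schrijver's number. Ao and Xia [3] replaced $\vartheta'$ by the Lovász number $\vartheta$ [14], with strict inequality when $\vartheta(G)>\alpha(G)$. These results concern the second and third terms of the chain
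$$
\alpha(G)\le\vartheta'(G)\le\vartheta(G)\le\bar\chi_f(G)\le\bar\chi(G).
$$

We ask about the last term: how large can the D.C. bound be when the clique cover bound is not exact? Comparisons with the intermediate terms cannot force it to be small, because $\bar\chi$ is unbounded on graphs with $\bar\chi_f\le4$. Moreover, the inequality $v_{\rm DC}(G)\le1/\bar\chi(G)$ fails for the pentagon.

In this paper, we determine the answer up to a constant factor. There is an absolute constant $C$ such that, for every $k\ge3$,
$$
\frac{2^{-2k/3}}{144}\ \le\ \sup\{v_{\rm DC}(G):\ \bar\chi(G)=k>\alpha(G)\}\ \le\ C\,2^{-2k/3}.\tag{3}
$$
In particular, $v_{\rm DC}(G)\le1/\bar\chi(G)$ does hold once $\bar\chi(G)$ exceeds an absolute constant. The proof also shows that $\alpha(G)$ can be computed in polynomial time whenever the D.C. bound is positive.

The closest structural results concern the Schur multiplier norm. Levene [13] classified the Boolean matrices with the smallest norms. Kumar and Pragada [12] proved that the energy of a graph is at least twice its vertex cover number. Applied to blow-ups, this gives $\chi_f\le2/\varepsilon$ when the adjacency matrix has $\gamma_2\le2-\varepsilon$. Under the same hypothesis we obtain $\chi\le\max\{\omega,\frac32\log_2(1/\varepsilon)+O(1)\}$, which is sharp up to the additive constant.

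We use a theorem of Beke, Goh, Hatami, Jaffe and Naylor [4]: every idempotent Schur multiplier is a finite signed sum of contractive idempotent ones. By [9], it has the following equivalent finite form.

> **(BD)** For every $\gamma$ there is $\ell_0$ such that every finite Boolean matrix $B$ with $\gamma_2(B)\le\gamma$ can be written as $B_{xy}=\sum_{l=1}^{\ell}\pm\mathbf 1\{f_l(x)=g_l(y)\}$ for some $\ell\le\ell_0$ and functions $f_l,g_l$.

Adenwalla et al. [1] studied graphs defined by such equalities. They partition them into $\omega^{O(1)}$ bounded unions of graphs homomorphic to shift graphs, and deduce $\chi_f\le\omega^{O(1)}$. To obtain (3), we can afford to lose only an additive constant number of colors.

## 2 Decay and sharpness

We begin with a geometric description of $v_{\rm DC}$ and use it to construct the examples for (3). The upper bound then follows from a structural analysis of graphs with a positive D.C. bound.

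We work with the complement of $G$. Throughout, $F$ is a graph with adjacency matrix $B$, and the words *adjacent*, *stable* and *clique* refer to $F$. A *$\mu$-representation* of $F$ consists of vectors $u_i,w_i$, for $i\in V(F)$, with
$$
|u_i-u_j|^2-|w_i-w_j|^2=2B_{ij},\qquad |u_i|^2\le\mu.\tag{4}
$$
It restricts to every induced subgraph. It is *normalized* if $|w_i|^2\le|u_i|^2=\mu$ for all $i$.

**Lemma 1.** *If $F=\bar G$, then*
$$
v_{\rm DC}(G)=\sup\{1-\mu:\ F\text{ has a }\mu\text{-representation}\}.
$$
*Every graph with a $\mu$-representation has a normalized one.*

*Proof.* Note that $I+A=E-B$. Let $S,T$ be feasible in (1), with Gram vectors $s_i$ and $w_i$, respectively. Let $c$ be the point of $\operatorname{conv}\{s_i\}$ nearest to the origin. Then $|c|^2=\min_\Delta x^TSx$ and $\langle s_i,c\rangle\ge|c|^2$. The vectors $u_i=s_i-c$ and $w_i$ satisfy the equation in (4), and
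$$
|u_i|^2\le|s_i|^2-|c|^2=1+T_{ii}-|c|^2.
$$
Thus $v_{\rm DC}(G)$ is at most the supremum.

Conversely, let $U,W$ be the Gram matrices of a $\mu$-representation. For $X$ feasible in (2),
$$
B\bullet X=(\operatorname{Diag}(Xe)-X)\bullet(U-W)\le\operatorname{Diag}(Xe)\bullet U\le\mu .
$$
Hence $v_{\rm DC}(G)\ge1-\mu$.

To normalize, append the coordinate $\sqrt{\mu-|u_i|^2}$ to both $u_i$ and $w_i$. The center of the smallest ball containing the $w_i$ is a convex combination $\sum x_iw_i$ of those on its boundary. The squared radius is therefore
$$
\tfrac12\sum_{i,j}x_ix_j|w_i-w_j|^2\le\tfrac12\sum_{i,j}x_ix_j|u_i-u_j|^2\le\mu.
$$
Translate the $w_i$ so that this center is the origin. ∎

For example, the pentagon is self-complementary, and the positive and negative parts of its adjacency matrix have constant diagonal $(1+\sqrt5)/5$. Their Gram vectors give $v_{\rm DC}(C_5)\ge(4-\sqrt5)/5>1/3=1/\bar\chi(C_5)$.

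The *shift graph* $\mathrm{Sh}_N$ has vertices $(i,j)$ with $1\le i<j\le N$, and edges joining $(i,j)$ to $(j,l)$. It is triangle-free and has chromatic number $\lceil\log_2N\rceil$; see [7, 10].

**Theorem 2.** *Let $k\ge3$, and let $G$ be the complement of $\mathrm{Sh}_{2^k}$. Then $\alpha(G)=2$, $\bar\chi(G)=k$, and $v_{\rm DC}(G)\ge2^{-2k/3}/144$.*

*Proof.* Put $N=2^k$, $D=N^{2/3}$ and $\kappa=1/(72D)$. Using the standard basis of $\mathbb R^N$, assign to $x=(i,j)$ the unit vectors
$$
p_x=(e_j-e_i)/\sqrt2,\qquad q_x=(e_j+e_i)/\sqrt2 .
$$
Then $B_{xy}=\langle q_x,q_y\rangle-\langle p_x,p_y\rangle$.

Define $M\in\mathbb R^{N\times N}$ by $M_{jj}=\kappa j/D$ and $M_{ji}=\kappa$ for $0<j-i\le D$, with all other entries zero. Since $N/D=\sqrt D$, every row and column has sum at most $1/36$ and squared norm at most $\kappa/36$. Consequently
$$
\|M\|\le1/36,\qquad |Mq_x|^2\le\kappa/18,\qquad |M^Tp_x|^2\le\kappa/18.
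$$
Also,
$$
2\langle p_x,Mq_x\rangle=\kappa\,\mathbf 1\{j-i\le D\}+\kappa(j-i)/D\ge\kappa .
$$

Set
$$
u_x=(I-MM^T)^{-1/2}(p_x-Mq_x),\qquad w_x=(I-M^TM)^{-1/2}(q_x-M^Tp_x).
$$
The singular value decomposition of $M$ and the scalar identity
$$
(q-sp)(q'-sp')-(p-sq)(p'-sq')=(1-s^2)(qq'-pp')
$$
give
$$
B_{xy}=\langle w_x,w_y\rangle-\langle u_x,u_y\rangle .\tag{5}
$$
As $B$ has zero diagonal, the equation in (4) follows.

With $z=p_x-Mq_x$, we have $|z|^2\le1-\kappa+\kappa/18$ and $|M^Tz|^2\le4\kappa/18$. Since $(I-MM^T)^{-1}=I+M(I-M^TM)^{-1}M^T$,
$$
|u_x|^2\le|z|^2+2|M^Tz|^2\le1-\kappa/2 .
$$
Lemma 1 completes the proof. ∎

We turn to the upper bound. Lemma 3 disposes of large cliques, and Lemma 4 is an averaging inequality that will be used twice. Lemmas 5 and 6 show that, outside a set of bounded chromatic number, the remaining vertices can be viewed as pairs of Boolean literals, adjacent when they contradict each other. Lemma 7 colors such graphs.

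For a normalized $\mu$-representation, put $\rho_i=(\mu-|w_i|^2)/2\in[0,\mu/2]$. For nonempty vertex sets $P$ and $R$, let $u_P,w_P,\rho_P$ denote averages over $P$, and let $B(P,R)$ be the average of $B$ over $P\times R$. We identify a vertex with its singleton and write $b(P)=|u_P|^2$. Expanding and averaging (4) gives
$$
B(P,R)=\langle w_P,w_R\rangle-\langle u_P,u_R\rangle+\rho_P+\rho_R.\tag{6}
$$
If $P$ is stable, then $B(P,P)=0$, so $b(P)=|w_P|^2+2\rho_P$. Thus, for stable $P$ and $R$,
$$
|w_P|^2\le b(P),\qquad 2B(P,R)=|u_P-u_R|^2-|w_P-w_R|^2.\tag{7}
$$

**Lemma 3.** *There is an absolute constant $m\ge3$ such that every twin-free graph $F$ with a $1$-representation has the following properties.*

*(a) If $K$ is a maximal clique with $|K|\ge m$, then each vertex of $K$ has at most one neighbor outside $K$.*

*(b) Some induced subgraph $F_0$ with $\omega(F_0)<m$ satisfies*
$$
\chi(F)\le\max\{\omega(F),\chi(F_0)+2m\},\qquad \chi_f(F)\le\max\{\omega(F),\chi_f(F_0)+2m\}.
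$$

*Proof.* Normalize the representation. In this proof, $o(1)$ is a scalar or vector bounded by a function of $m$ alone that tends to zero, and $m$ is sufficiently large.

First we show that
$$
|u_i-u_j|\ge1/3\qquad\text{for }i\ne j.\tag{8}
$$
For adjacent vertices this follows from (4). Otherwise put $\delta=|u_i-u_j|=|w_i-w_j|$, so that $|\rho_i-\rho_j|\le\delta$. Some vertex is adjacent to exactly one of $i,j$, and (6) gives $1\le3\delta$.

Rewrite (4) as
$$
\langle u_i,u_j\rangle=1-B_{ij}-\tfrac12|w_i-w_j|^2.\tag{9}
$$
Let $K$ be as in (a). For $i\in K$, averaging over $j\in K$ yields $\langle u_i,u_K\rangle\le1/m-\frac12|w_i-w_K|^2$. A further average gives $|u_K|^2\le1/m$, and hence $w_i=w_K+o(1)$ for every $i\in K$. Now apply (9) to any vertex $y$ and to $i\in K$, and subtract the average over $i$:
$$
\langle u_y,u_i\rangle=B(y,K)-B_{yi}+o(1).
$$
In particular, distinct vertices of $K$ have inner product $o(1)$. So for each $y$, the inequality $|\langle u_y,u_i\rangle|\ge\frac12-o(1)$ holds for at most four $i\in K$.

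Let $y\notin K$. If $B(y,K)\ge\frac12$, then $y$ has at most four non-neighbors in $K$, so $B(y,K)=1-o(1)$. By maximality it has a non-neighbor $i\in K$. Then $\langle u_y,u_i\rangle=1-o(1)$, contrary to (8). Therefore $B(y,K)<\frac12$. It follows that $y$ has at most four neighbors in $K$, and
$$
\langle u_y,u_i\rangle=-B_{yi}+o(1)\qquad(i\in K,\ y\notin K).\tag{10}
$$
An outside neighbor $y$ of $i$ thus has $u_y=-u_i+o(1)$. Together with (8), this proves (a).

Let $V_1$ be the union of the cliques of size at least $m$. Let $V_2$ consist of the other vertices that have a neighbor in $V_1$, and put $F_0=F-(V_1\cup V_2)$. By (8) and (10), each $y\in V_2$ has exactly one neighbor $i\in V_1$.

Any other $y'\in V_2$ is non-adjacent to this $i$ by (a), so (10) gives $\langle u_y,u_{y'}\rangle=o(1)$. If $y$ and $y'$ are adjacent, (9) then gives $w_y-w_{y'}=o(1)$. The endpoints $y,y''$ of an induced three-vertex path in $V_2$ would satisfy $|u_y-u_{y''}|=|w_y-w_{y''}|=o(1)$, contrary to (8). Hence $F[V_2]$ is a disjoint union of cliques of size less than $m$.

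By (a), $F[V_1]$ has maximum degree at most $\omega(F)$, and $\omega(F)\ge3$ if $V_1\ne\emptyset$. Brooks' theorem [6] colors it with $1,\dots,\omega(F)$. Extend the coloring greedily to $V_2$, using colors from $1,\dots,2m$. There are no edges between $V_1$ and $F_0$, so $F_0$ can use the colors $2m+1,\dots,2m+\chi(F_0)$. For the fractional statement, view color $c$ as the interval $[c-1,c)$ and fractionally color $F_0$ inside $[2m,2m+\chi_f(F_0))$. ∎

**Lemma 4.** *Fix a normalized $\mu$-representation and nonempty stable sets $P=\{x_1,\dots,x_d\}$ and $R_1,\dots,R_d$. Put*
$$
\lambda=\frac1d\sum_s\big(B(x_s,R_s)-B(P,R_s)\big),\qquad \bar b=\frac1d\sum_sb(R_s).
$$
*Then*
$$
\lambda^2\le4(\mu-b(P))\,\bar b\tag{11}
$$
*and*
$$
\frac1d\sum_s\big(|u_{x_s}-u_P+u_{R_s}|^2+|w_{x_s}-w_P-w_{R_s}|^2\big)\le2\big(\mu-b(P)+\bar b-\lambda\big).\tag{12}
$$

*Proof.* The $\rho$-terms in (6) cancel on averaging, so
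$$
\lambda=\frac1d\sum_s\big(\langle w_{x_s}-w_P,w_{R_s}\rangle-\langle u_{x_s}-u_P,u_{R_s}\rangle\big).
$$
Since $P$ is stable, the $u_{x_s}$ and the $w_{x_s}$ have the same pairwise distances. Both families therefore have variance $\mu-b(P)$. Also $|w_{R_s}|^2\le b(R_s)$ by (7). Cauchy–Schwarz gives (11), and expanding the squares gives (12). ∎

The next lemma is purely combinatorial. A graph is *$r$-labeled* if its vertices are distinct $r$-tuples and the adjacency of $x$ and $y$ depends only on the *pattern*
$$
\pi(x,y)=\{(i,j):x(i)=y(j)\}.
$$
A *$d$-sunflower* is a set of $d$ vertices that share a subtuple $x(L)$, its *kernel*, and whose *petals* $\{x(i):i\notin L\}$ are pairwise disjoint.

The entries of a vertex $y$ meet at most $r$ petals of a $d$-sunflower $P$. All other members of $P$ have the same pattern with $y$. Similarly, let $P,R$ be $d$-sunflowers with kernel coordinates $L,L'$. All but $2rd$ pairs in $P\times R$ have the pattern $\pi(x,y)\cap(L\times L')$, which does not depend on the choice of $x\in P$ and $y\in R$. We call such pairs *typical*. For $d>4r$, we may thus define $[y,P],[P,R]\in\{0,1\}$ by
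$$
\big|B(y,P)-[y,P]\big|\le r/d,\qquad \big|B(P,R)-[P,R]\big|\le2r/d.\tag{13}
$$

Suppose that each stable $d$-sunflower has been assigned a *type*. A *fork* with *base* $P=\{x_1,\dots,x_d\}$ is a list $(P;R_1,\dots,R_d)$ of stable $d$-sunflowers of the same type such that
$$
[x_s,R_s]=1\quad\text{and}\quad[P,R_s]=0\qquad\text{for every }s.
$$

**Lemma 5.** *For all $r$, $d>4r$ and $N$ there is $k_0$ with the following property. Let $F$ be $r$-labeled, with $\omega(F)<d$, $\chi(F)>k_0$, and at most $N$ types. Then there is a fork $(P;R_1,\dots,R_d)$ such that, for each $s$, the base $P'$ of some fork satisfies $[P',R_s]=1$.*

The proof uses the maximal-sunflower argument of Erdős and Rado [8] and the three-coloring of a mapping [11]. Functional dependence between coordinates is also central in [1].

*Proof.* Suppose that there are counterexamples $F_n$ with $\chi(F_n)\to\infty$. Partition each according to $\pi(x,x)$, keep a part of largest chromatic number, and delete repeated coordinates. We may then assume that every tuple has distinct entries. After passing to a subsequence, the tuple length and the set of edge patterns do not depend on $n$.

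Use disjoint symbols for different $n$, and add a coordinate $0$ holding a new symbol that identifies $n$. In the disjoint union of the $F_n$, adjacency again depends only on the pattern, and every edge pattern contains $(0,0)$. All kernels below include coordinate $0$, so each sunflower is a sunflower of a single $F_n$.

The vertex sets of finite chromatic number form a proper ideal. Choose an ultrafilter containing none of them, and call its members *large*. Every large set contains an edge, finite intersections of large sets are large, and every finite partition of a large set has a large part.

For a coordinate set $J\ni0$, let $\operatorname{cl}J$ consist of those $i$ for which $x(i)$ is a function of $x(J)$ on some large set.

*Step 1: sunflowers.* Suppose that $L=\operatorname{cl}J$ omits a coordinate. We claim that, for every large $X$, the set
$$
\{x\in X:\ x(L)\text{ is the kernel of a $d$-sunflower in }X\}\tag{14}
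$$
is large. Otherwise its complement $Y$ in $X$ is large. For each value of $x(L)$ on $Y$, take a maximal sunflower in $X$ with this kernel, and list the fewer than $rd$ symbols in its petals. By maximality, for every $x\in Y$ there are $i\notin L$ and $j$ such that $x(i)$ is the $j$th symbol in the list for $x(L)$. One pair $(i,j)$ works on a large set. Hence $i\in\operatorname{cl}J$, a contradiction.

Two distinct members of such a sunflower have the pattern $\mathrm{id}_L=\{(i,i):i\in L\}$. Since $\omega<d$, this is not an edge pattern, and the sunflower is stable. If $L$ contains all coordinates, then $\mathrm{id}_L=\pi(x,x)$ is not an edge pattern either.

There is also a type $\gamma_L$ such that, for every large $X$, the set (14) remains large when only sunflowers of type $\gamma_L$ are allowed. Otherwise, for each type $\gamma$, there are large sets $Y_\gamma\subseteq X_\gamma$ such that no $x\in Y_\gamma$ has $x(L)$ as the kernel of a type-$\gamma$ sunflower in $X_\gamma$. Then (14) is empty for $X=\bigcap_\gamma Y_\gamma$, a contradiction.

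*Step 2: a minimal pattern.* Call a pattern *persistent* if it occurs within every large set. There are finitely many patterns, so some edge pattern is persistent. Choose one, $\pi$, that is minimal under inclusion. It is a bijection between coordinate sets $J'$ and $J$. Order these so that $\pi(x,y)=\pi$ implies $x(J')=y(J)$. Put $L=\operatorname{cl}J$ and $L'=\operatorname{cl}J'$.

We claim that $J'\not\subseteq L$. Otherwise $x(J')=\phi(x(J))$ on a large set, for some function $\phi$. The graph joining $a$ to $\phi(a)$ whenever $a\ne\phi(a)$ is 3-colorable, since each finite subgraph has at most as many edges as vertices. Pass to a large subset on which $x(J)$ has constant color and determines $x(L)$. Take $x,y$ in this subset with pattern $\pi$. Then $y(J)=\phi(x(J))$ has the same color as $x(J)$, so the two are equal. Hence $y(L)=x(L)$, that is, $\pi\supseteq\mathrm{id}_L$. As $|\pi|=|J|\le|L|$, we get $\pi=\mathrm{id}_L$, contrary to Step 1.

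Thus $\pi_0=\pi\cap(L\times L)$ is a proper subset of $\pi$. It is persistent: given a large $X$, take a pair with pattern $\pi$ in (14), and then a typical pair from their two sunflowers. By minimality, $\pi_0$ is not an edge pattern.

*Step 3: forks.* Let $Y$ be the large set of vertices $y$ for which $y(L)$ is the kernel of a sunflower of type $\gamma_L$. Given a large $X$, put
$$
Z=\{x\in X:\ \pi(x,y)=\pi\text{ for some }y\in Y\}.
$$
The pattern $\pi$ does not occur within $(X\cap Y)\setminus Z$, so $Z$ is large. By Step 1, for a large set of vertices $x$, there is a sunflower $P=\{x_1,\dots,x_d\}\subseteq Z$ of type $\gamma_L$ with kernel $x(L)$.

For each $s$, choose $y_s\in Y$ with $\pi(x_s,y_s)=\pi$, and a sunflower $R_s$ of type $\gamma_L$ with kernel $y_s(L)$. Typical pairs in $\{x_s\}\times R_s$ have pattern $\pi$, and those in $P\times R_s$ have pattern $\pi_0$. So $(P;R_1,\dots,R_d)$ is a fork with base in $X$.

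The transpose of $\pi$ is also a minimal persistent edge pattern. The same argument therefore shows that
$$
X'=\{x:\ x(L')\text{ is the kernel of the base of a fork}\}
$$
is large. Carry out the construction above with $X=X'$, and let $P'$ be the base of a fork with kernel $x_s(L')$. Typical pairs in $P'\times R_s$ have pattern $\pi$, so $[P',R_s]=1$. All these forks lie in one $F_n$, which is therefore not a counterexample. ∎

Let $\Sigma$ be a finite set of *literals* with a fixed-point-free involution $\sigma\mapsto\sigma^*$. A pair $\{\sigma,\sigma^*\}$ is a *variable*. We call $F$ a *clash graph* if each vertex $x$ can be assigned literals $\sigma_1(x),\sigma_2(x)$ so that
$$
B_{xy}=\#\{(i,j)\in\{1,2\}^2:\ \sigma_i(x)=\sigma_j(y)^*\}\qquad\text{for all }x,y.\tag{15}
$$
Shift graphs are examples, with $(i,j)$ assigned the literals $i$ and $j^*$.

**Lemma 6.** *For every $m$ there is $k_1$ with the following property. If $F$ has a $1$-representation and $\omega(F)<m$, then deleting some set of chromatic number at most $k_1$ leaves a clash graph.*

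*Proof.* Normalize the representation. Formula (6) gives $\gamma_2(B)\le3$. By (BD), the tuples $(x,f_1(x),g_1(x),f_2(x),g_2(x),\dots)$ make $F$ an $r$-labeled graph, with $r$ at most an absolute constant. Take $d\ge m$ sufficiently large. In this proof, $o(1)$ is bounded by a function of $d$ alone that tends to zero.

Call a stable $d$-sunflower $P$ *light* if $b(P)\le\frac12+d^{-1/3}$. For stable $P,R$, formula (7) gives
$$
|u_P+u_R|^2+|w_P-w_R|^2=2b(P)+2b(R)-2B(P,R).
$$
Hence, for light $P,R$,
$$
[P,R]=1\quad\Longrightarrow\quad u_P=-u_R+o(1),\quad w_P=w_R+o(1).\tag{16}
$$
Say that a vertex $x$ *splits* if there are light sunflowers $P_1(x),P_2(x)$ with
$$
B_{xy}=[y,P_1(x)]+[y,P_2(x)]\qquad\text{for every }y\in V(F).\tag{17}
$$

*The vertices that split induce a clash graph.* Join two light sunflowers when their bracket is $1$. This auxiliary graph has no loops. If $P,R,P',R'$ is a walk in it, then (16) gives $u_P-u_{P'}=o(1)$ and $w_P-w_{P'}=o(1)$. By (7) and (13), $[P,R']=[P',R']=1$. Repeating this shortcut shows that the endpoints of every odd walk are adjacent. Each component is therefore a single vertex or a complete bipartite graph.

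Give each component its own variable, with one literal for each side. Two light sunflowers then have bracket $1$ exactly when their literals are complementary.

Suppose that $x$ and $y$ split. Averaging equation (17) for $y$ over $P_i(x)$ and using (13) gives
$$
[y,P_i(x)]=\sum_j[P_i(x),P_j(y)]+o(1).
$$
By integrality the error vanishes. Substitution into (17) proves (15).

*The other vertices have bounded chromatic number.* Give each stable $d$-sunflower $P$ the type $\lfloor d\,b(P)\rfloor$. For any fork, the quantities in Lemma 4 satisfy $\lambda\ge1-3r/d$ and $|\bar b-b(P)|\le1/d$. Then (11) yields
$$
(2b(P)-1)^2\le(6r+4)/d.
$$
So every sunflower in a fork is light. Moreover, the right side of (12) is $o(1)$.

Let $k_1$ be the constant of Lemma 5 for $N=d+1$. Suppose that the vertices that do not split induce a graph of chromatic number greater than $k_1$, and take the fork which that lemma provides within this graph. By (12), for some $s$ the vertex $x=x_s$ and the sunflower $R=R_s$ satisfy
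$$
u_x=u_P-u_R+o(1),\qquad w_x=w_P+w_R+o(1).
$$
The lemma also provides a light $P'$ with $[P',R]=1$. By (16), $u_x=u_P+u_{P'}+o(1)$ and $w_x=w_P+w_{P'}+o(1)$. For every $y\in V(F)$, formula (6) now gives
$$
B_{xy}-[y,P]-[y,P']=(\rho_x-\rho_P-\rho_{P'})-\rho_y+o(1).
$$
The left side is an integer and $0\le\rho_y\le\frac12$, so the left side does not depend on $y$. Its average over $R$ is $1-0-1+o(1)$, so it is zero. Thus $x$ splits, a contradiction. ∎

We color clash graphs by assigning sets of colors to literals, as in the arc colorings of Harner and Entringer [10].

**Lemma 7.** *Every clash graph $F$ has $\chi_f(F)\le4$. If it has a $(1-\varepsilon)$-representation with $0<\varepsilon\le1$, then*
$$
\chi(F)\le\tfrac32\log_2(1/\varepsilon)+C_0
$$
*for an absolute constant $C_0$.*

*Proof.* By (15) with $x=y$, no vertex has two complementary literals. Choose one literal from each variable uniformly and independently. The vertices whose literals are both chosen form a stable set, which contains each vertex with probability at least $1/4$. Hence $\chi_f(F)\le4$.

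For the second statement we may assume that $\varepsilon$ is smaller than a suitable absolute constant. A vertex with two equal literals is isolated, because its count in (15) is even. Delete these vertices, and keep only one vertex with any given unordered pair of literals. The vertices are now distinct pairs $\{\sigma,\tau\}$ of literals from different variables. Normalize the representation, and put
$$
\mu=1-\varepsilon,\qquad\lambda_0=1-\varepsilon/2,\qquad d=\lceil6/\varepsilon\rceil,\qquad h=\lceil\pi/\sqrt\varepsilon\,\rceil.
$$

*Step 1: levels.* Let $\Sigma_0=\Sigma$. Let $\Sigma_{i+1}$ consist of the literals $\sigma$ that lie in at least $2d$ vertices $\{\sigma,\tau\}$ with $\tau^*\in\Sigma_i$. These sets decrease with $i$. We claim that $\Sigma_h=\emptyset$.

For $i\ge1$ and $\sigma\in\Sigma_i$, choose $d$ of the defining vertices $\{\sigma,\tau\}$ so that no two of the literals $\tau$ are complementary. They form a stable set $P_i(\sigma)$. Put $\beta_i=\max_{\sigma\in\Sigma_i}b(P_i(\sigma))$.

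Let $i\ge1$ and $\sigma\in\Sigma_{i+1}$. Write $x_s=\{\sigma,\tau_s\}$ for the members of $P=P_{i+1}(\sigma)$, and put $R_s=P_i(\tau_s^*)$. Then $B(x_s,R_s)=1$. For $s'\ne s$, the vertex $x_{s'}$ is adjacent to $\{\tau_s^*,\xi\}\in R_s$ only if $\xi\in\{\sigma^*,\tau_{s'}^*\}$. Thus $B(P,R_s)\le3/d$, and Lemma 4 applies with $\lambda\ge\lambda_0$. By (11),
$$
\beta_i>0,\qquad\beta_{i+1}\le\mu-\frac{\lambda_0^2}{4\beta_i}\qquad\text{whenever }\Sigma_{i+1}\ne\emptyset.
$$

Write $\mu=\lambda_0\cos\theta$ with $0<\theta<\pi/2$. Since $\cos\theta\le1-\varepsilon/2$, we have $\theta\ge\sqrt\varepsilon$. If $\Sigma_h\neq\emptyset$, then induction from $\beta_1\le\mu$ gives
$$
0<\beta_i\le\frac{\lambda_0}2\,\frac{\sin((i+1)\theta)}{\sin(i\theta)}\quad\text{and}\quad\sin((i+1)\theta)>0\qquad(1\le i<h).
$$
This forces $h\theta<\pi$, contrary to the choice of $h$. The claim follows.

Let $\ell(\sigma)=\max\{i:\sigma\in\Sigma_i\}<h$. Call a vertex $\{\sigma,\tau\}$ *regular* if $\ell(\tau^*)<\ell(\sigma)$ and $\ell(\sigma^*)<\ell(\tau)$. Charge each irregular vertex to one of its literals $\sigma$ for which $\ell(\tau^*)\ge\ell(\sigma)$. Since $\sigma\notin\Sigma_{\ell(\sigma)+1}$, each literal is charged fewer than $2d$ times.

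View the irregular vertices as edges between variables. Any $p\ge1$ variables span fewer than $4dp$ of these edges. We can therefore order the variables so that each has fewer than $8d$ earlier neighbors.

*Step 2: lists.* Let $t$ be the least odd integer with $2^t\ge64dh$. Then
$$
t=\tfrac32\log_2(1/\varepsilon)+O(1),\qquad d=O(2^{2t/3}).
$$
By Chebyshev's inequality and symmetry, at least $\frac38\,2^t$ subsets of $\{1,\dots,t\}$ have size in $(t/2,\,t/2+\sqrt t\,]$. For each such size, greedy coloring divides the sets of that size into at most $(t+1)^{4\sqrt t}$ classes, within which all Hamming distances exceed $4\sqrt t$.

Cut each class into lists of $16d$ sets and discard the remainders. At most $2^{2t/3+o(t)}\le2^t/8$ sets are discarded, so at least $2^t/(64d)\ge h$ lists remain. Choose $h$ of them and number them $\mathcal L_0,\dots,\mathcal L_{h-1}$ in nondecreasing order of set size. No set occurs in two lists.

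*Step 3: coloring.* Put $g(\sigma)=\ell(\sigma)-\ell(\sigma^*)$. In each variable, designate one literal with $g\ge0$ as *positive*. Process the variables in the order from Step 1. Give the positive literal $\sigma$ a set $C_\sigma\in\mathcal L_{g(\sigma)}$, and give $\sigma^*$ its complement.

Choose $C_\sigma$ at Hamming distance greater than $2\sqrt t$ from both sets of each earlier neighboring variable. This is possible because there are fewer than $16d$ such sets, and each excludes at most one member of the list.

We show that $C_\sigma\cap C_\tau\ne\emptyset$ for every vertex $\{\sigma,\tau\}$. All assigned sets have size at least $t/2-\sqrt t$. If $C_\sigma$ and $C_\tau$ were disjoint, then $C_\sigma$ would be within distance $2\sqrt t$ of $C_{\tau^*}$, and $C_{\sigma^*}$ within that distance of $C_\tau$. For an irregular vertex, our choice rules this out.

For a regular vertex, $g(\sigma)+g(\tau)>0$, so at least one literal is positive. If both are, their sets have size greater than $t/2$ and must meet. If only $\sigma$ is positive, then $\tau^*$ is positive and $g(\sigma)>g(\tau^*)$. Hence $C_\sigma\ne C_{\tau^*}$ and $|C_\sigma|\ge|C_{\tau^*}|$. So $C_\sigma\not\subseteq C_{\tau^*}$, as required.

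Color $\{\sigma,\tau\}$ with any element of $C_\sigma\cap C_\tau$. Adjacent vertices contain complementary literals and receive different colors. Thus $\chi(F)\le t$. ∎

**Theorem 8.** *There is an absolute constant $C_1$ such that every graph $G$ with $v_{\rm DC}(G)>0$ satisfies*
$$
\bar\chi(G)\le\max\Big\{\alpha(G),\ \tfrac32\log_2\frac1{v_{\rm DC}(G)}+C_1\Big\},\qquad \bar\chi_f(G)\le\max\{\alpha(G),C_1\}.
$$
*Consequently, (3) holds.*

*Proof.* Put $\varepsilon=v_{\rm DC}(G)/2$. By Lemma 1, $F=\bar G$ has a $(1-\varepsilon)$-representation, which is also a $1$-representation. Deleting one of two twins preserves $\omega$, $\chi$ and $\chi_f$, so we may assume that $F$ is twin-free. Take $m$ and $F_0$ from Lemma 3. Lemmas 6 and 7 give
$$
\chi(F_0)\le k_1+\tfrac32\log_2(1/\varepsilon)+C_0,\qquad\chi_f(F_0)\le k_1+4.
$$
Both inequalities now follow from Lemma 3(b).

If $\bar\chi(G)=k>\alpha(G)$, the first inequality gives $v_{\rm DC}(G)\le2^{2C_1/3}\,2^{-2k/3}$. This is trivially true when $v_{\rm DC}(G)\le0$. The lower bound in (3) is Theorem 2. ∎

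**Corollary 9.**

*(a) Every graph with sufficiently large clique cover number satisfies $v_{\rm DC}(G)\le1/\bar\chi(G)$, with strict inequality if $\bar\chi(G)>\alpha(G)$.*

*(b) On graphs with $v_{\rm DC}(G)>0$, a maximum stable set of $G$ can be found in polynomial time.*

*(c) If the adjacency matrix of $F$ has $\gamma_2(B)\le2-\varepsilon$ with $0<\varepsilon\le1$, then*
$$
\chi(F)\le\max\{\omega(F),\ \tfrac32\log_2(2/\varepsilon)+C_1\}.
$$
*Shift graphs attain this bound up to an additive constant.*

*Proof.* For (a), use $v_{\rm DC}(G)\le1/\alpha(G)$ if $\bar\chi(G)=\alpha(G)$, and use (3) otherwise.

For (b), reduce $F=\bar G$ to a twin-free graph by repeatedly deleting one of two twins. By Lemma 3(a), a maximal clique either has fewer than $m$ vertices or is a closed neighborhood with at most one vertex removed. There are polynomially many such sets to test.

For (c), write $B_{ij}=\langle p_i,q_j\rangle$ with $|p_i|^2,|q_i|^2\le2-\varepsilon$. Since $B$ is symmetric with zero diagonal, $u_i=(p_i-q_i)/2$ and $w_i=(p_i+q_i)/2$ form a $(1-\varepsilon/2)$-representation. Apply Lemma 1 and Theorem 8. For $\mathrm{Sh}_{2^k}$, identity (5) gives $|w_x|=|u_x|$, and hence
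$$
\gamma_2(B)\le2\max_x|u_x|^2\le2-2^{-2k/3}/72.\qquad∎
$$

## 3 Conclusions

When the clique cover number $k$ exceeds the stability number, the optimal D.C. bound is at most a constant times $2^{-2k/3}$, and this order is attained. The constant comes from a compactness argument and is not explicit, so the result gives no new comparison for graphs with small clique cover number. In particular, we have not decided whether $v_{\rm DC}(G)\le1/\bar\chi_f(G)$ holds for every graph. By Corollary 9(a), any counterexample has clique cover number below an absolute constant.
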